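\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Question}{Question}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{Notation}{Notation}
\newtheorem{Observation}{Observation}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Leb}{Leb}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{A Nearly Ornstein--Uhlenbeck Process with No Path Measure for Continuous-Time Transfer Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time transfer entropy (TE), as developed by Spinney, Prokopenko, and Lizier and by Cooper and Edgar, rests on a path measure for the destination process with a history window of length $s$. This measure is to be obtained from discrete time chains as the time step shrinks, and its existence is assumed. We show that the assumption cannot be removed. For every $\varepsilon>0$ we construct a stationary Gaussian process whose spectral density is within a factor $1\pm\varepsilon$ of the Ornstein--Uhlenbeck density and whose chains fail to converge for every $s>0$, even along the steps $s/N$. Pathwise TE into this process, defined by way of these limits, is thus undefined for every source and every window. The example is sharp in two respects. If the ratio of the two densities is bounded away from $0$ and $\infty$ and has a limit at high frequency, then the chains converge for almost every $s$. Moreover, for every nondeterministic stationary Gaussian process with continuous covariance, the limit points of the chains lie on one arc of Gaussian laws, and the position on this arc converges locally in measure as a function of $s$.
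\end{abstract}

\section{Introduction}

Directed dependence between time series is often measured by Schreiber's transfer entropy \cite{schreiber}, abbreviated ``TE'' below. It compares two predictions of a destination process $X$: one made from a finite history of $X$, and one which also uses a finite history of a source process $Y$. The definition is made in discrete time, whereas many of the signals to which it is applied in neuroscience and finance evolve continuously.

Spinney, Prokopenko, and Lizier \cite{spl} proposed a continuous time version. It is the expected logarithm of a Radon--Nikodym derivative with respect to a path measure $\mathbb{P}_X^{(s)}$, which describes $X$ evolving with a memory of length $s$. They assume that this measure exists. Cooper and Edgar \cite{ce} build it from the one-step conditional laws of $X$ on ``combs'' of spacing $\Delta$. Their main result, Theorem 2 of \cite{ce}, identifies the expected pathwise transfer entropy (EPT) with a limit of discrete time TE, and the existence of the path measure is its first consistency condition. One might hope that this condition is automatic for well-behaved processes, at least if the measures on the combs are only asked to converge as $\Delta\downarrow0$. We show that it is not.

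For a stationary Gaussian process, the measure on a comb is Burg's maximum entropy extension of the sampled covariance \cite{burg}. Its continuous analogue is classical for regular kernels (\cite{denisov,dg}), and the passage from discrete to continuous orthogonal systems in that setting is described in \cite{denisov}. For general kernels the continuous problem has a whole family of entropy maximizers (\cite{ak,gabardo}), which leaves open whether sampling selects one of them. The analogous construction with a window of length zero, in which a process is made Markov at more and more times, is studied in \cite{bj,ley}. There the correlation at lag $t$ is $(R(\Delta)/R(0))^{t/\Delta}$, where $R$ is the covariance, so an irregularity of $R$ at the single lag $0$ produces divergence. We know of no earlier example of divergence at all positive windows.

In Section \ref{limits} we treat all nondeterministic stationary Gaussian processes with continuous covariance. Theorem \ref{arc} reduces convergence to that of one number, and Theorem \ref{measure} shows that this number converges locally in measure as a function of $s$. In Section \ref{ou} we consider spectral densities $w(\lambda)/(\pi(1+\lambda^2))$ with $w$ bounded away from $0$ and $\infty$. The case $w=1$ is the Ornstein--Uhlenbeck process. Theorem \ref{positive} shows that the path measure exists at almost every window if $w$ has a limit at infinity. Section \ref{example} contains our main result, Theorem \ref{main}: the condition $|w-1|\le\varepsilon$ allows it to exist at \emph{no} window. We close with some open questions.

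The example is built from chirps $\cos(\lambda^2/2M)$. A chirp is an echo whose delay $\lambda/M$ depends on the frequency, so it has little effect at any one lag. Sampling confuses the frequencies $\lambda$ and $2\pi/\Delta-\lambda$, whose delays add up to $2\pi/(M\Delta)$ for all $\lambda$ between $0$ and $2\pi/\Delta$. As in the pulse compression used in radar, a sharp echo results, here at second order in $\varepsilon$. A suitable $\Delta$ places this echo at the end of any prescribed window.

\section{Comb measures of a stationary Gaussian process}

Throughout, $X$ is a real, centered, stationary Gaussian process with continuous covariance $R(t)=\int e^{it\lambda}\,d\mu(\lambda)$. We suppose that $X$ is \emph{nondeterministic}; that is, the density $f$ of the absolutely continuous part of $\mu$ satisfies
\begin{equation}\label{krein}
\int\frac{\log f(\lambda)}{1+\lambda^2}\,d\lambda>-\infty .
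\end{equation}
Given a window $s>0$ and a step $\Delta>0$, a history consists of $n=\lfloor s/\Delta\rfloor+1$ samples, as in both \cite{ce} and \cite{spl}. Thus $(n-1)\Delta\le s<n\Delta$.

\begin{definition}\label{comb}
Fix $t_0<T$. Start with the last $n$ samples of $X$ on $\Delta\mathbb{Z}$ up to time $t_0$. Draw each later value from the conditional law of $X_{n\Delta}$ given $X_0,\dots,X_{(n-1)\Delta}$, evaluated at the $n$ latest values. The \emph{comb measure} is the law of this chain, regarded as a step function of time. We say that \emph{the path measure exists at the window $s$} if its finite-dimensional distributions on $[t_0-s,T)$ converge as $\Delta\downarrow0$.
\end{definition}

The chain is the stationary Gaussian autoregression of order $n$ whose covariance $R_\Delta$ agrees with $R$ at the lags $0,\Delta,\dots,n\Delta$. The question is therefore whether $R_\Delta$ converges at lags beyond $s$.

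\begin{remark}
We read the product of conditional probabilities in \cite[(3.4)]{ce} as a composition of kernels. Equation (3.8) of \cite{ce} asks for one measure which restricts exactly to all the combs, and Definition \ref{comb} asks only for a limit. The product could also be read with all histories frozen at one sample point. Exact consistency then fails for every process considered here, since the marginal at a given time has the one-step prediction variance, which is positive and tends to $0$ with $\Delta$.
\end{remark}

Let $\varphi_j$ be the orthonormal polynomials, with positive leading coefficients, for the inner product $\ip{z^j}{z^k}=R((j-k)\Delta)$. Put $\varphi_n^*(z)=z^n\varphi_n(1/z)$ and $K_n(z,z')=\sum_{j<n}\varphi_j(z)\varphi_j(z')$. We use two standard facts (see Chapters 1--3 of \cite{simon}). First, $\varphi_n^*>|\varphi_n|$ on $[0,1)$ and
\begin{equation}\label{cd}
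(1-zz')K_n(z,z')=\varphi_n^*(z)\varphi_n^*(z')-\varphi_n(z)\varphi_n(z').
\end{equation}
Second, consider the real positive semidefinite sequences $(r_j)$ with $r_j=R(j\Delta)$ for $|j|<n$, which we call \emph{discrete extensions}. Their generating functions $r_0+2\sum_{j\ge1}r_jz^j$ are exactly
\begin{equation}\label{schur}
F_g=F_0+\frac{2z^ng}{\varphi_n^*(\varphi_n^*-g\varphi_n)} .
\end{equation}
Here $F_0$ is the generating function of $(R_\Delta(j\Delta))$, and $g$ ranges over the analytic functions on the unit disk which are bounded by $1$ and real on $(-1,1)$.

\begin{Notation}
For $0<y\le\infty$ we write $z=e^{-\Delta y}$ and
$$
\beta_\Delta(y)=\artanh\frac{\varphi_n(z)}{\varphi_n^*(z)},\qquad \theta_\Delta=\beta_\Delta(1).
$$
These depend on $s$ through $n$. We let $\mathcal{H}_s$ be the closed span of $\{X_t:0\le t\le s\}$, allowing $s=\infty$, and let $\mathcal{H}_s^\Delta\subset\mathcal{H}_s$ be the span of $X_0,\dots,X_{(n-1)\Delta}$.
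\end{Notation}

\begin{lemma}\label{bounded}
For $y>0$, the rule $\ell_y(X_t)=e^{-yt}$ defines a bounded linear functional on $\mathcal{H}_\infty$. Moreover, $D(y):=\log\big(R(0)\|\ell_y\|^2_{\mathcal{H}_\infty}\big)$ is $o(y)$ as $y\to\infty$.
\end{lemma}

\begin{proof}
Let $F$ be a finite linear combination of the functions $e^{it\lambda}$, $t\ge0$, and let $P_y(\lambda)=y/(\pi(y^2+\lambda^2))$. Subharmonicity and Jensen's inequality give
$$
\log|F(iy)|^2\le\int P_y\log|F|^2\,d\lambda\le\log\int|F|^2\,d\mu+\int P_y\log\frac{P_y}{f}\,d\lambda .
$$
The last integral is at most $-\log(\pi y)+\int P_y\log^+(1/f)\,d\lambda$. By (\ref{krein}) and dominated convergence, $\int P_y\log^+(1/f)\,d\lambda$ is finite and $o(y)$. Finally, $D(y)\ge0$ because $\ell_y(X_0)=1$.
\end{proof}

The reflection $X_t\mapsto X_{s-t}$ is an isometry of $\mathcal{H}_s$. Hence $\ell_y^\#(X_t)=e^{-y(s-t)}$ defines a functional on $\mathcal{H}_s$ with the same norm there as $\ell_y$. Let $c(y,y')$ be the cosine of the angle between the vectors representing $\ell_y$ and $\ell^\#_{y'}$ on $\mathcal{H}_s$. Define $c_\Delta(y,y')$ in the same way on $\mathcal{H}_s^\Delta$. For large $y$ and $y'$, these cosines measure the dependence between the two ends of the window.

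\begin{lemma}\label{cosine}
For $0<y,y'<\infty$ and $z'=e^{-\Delta y'}$,
$$
\sinh\big(\beta_\Delta(y)-\beta_\Delta(y')\big)=\frac{(z-z')\,c_\Delta(y,y')}{\sqrt{(1-z^2)(1-z'^2)}} .
$$
As $\Delta\downarrow0$, we have $c_\Delta(y,y')\to c(y,y')$ and $K_n(z,z)\to\|\ell_y\|^2_{\mathcal{H}_s}$.
\end{lemma}

\begin{proof}
Identify $\mathcal{H}_s^\Delta$ with the polynomials $q$ of degree less than $n$. Then $\ell_y(q)=q(z)$, and $\ell^\#_{y'}$ is a positive multiple of $q\mapsto z'^{\,n-1}q(1/z')$. These two functionals have squared norms $K_n(z,z)$ and $K_n(z',z')$, and their inner product is $z'^{\,n-1}K_n(z,1/z')$. By (\ref{cd}),
$$
(z-z')z'^{\,n-1}K_n(z,1/z')=\varphi_n(z)\varphi_n^*(z')-\varphi_n^*(z)\varphi_n(z')
$$
and
$$
(\varphi_n^*(z),\varphi_n(z))=\sqrt{(1-z^2)K_n(z,z)}\;\big(\cosh\beta_\Delta(y),\sinh\beta_\Delta(y)\big).
$$
This proves the identity. The representing vectors on $\mathcal{H}_s^\Delta$ are the orthogonal projections of those on $\mathcal{H}_s$. Since $R$ is continuous, these projections converge strongly to the identity, which gives both limits.
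\end{proof}

\begin{Notation}
Write $c(y)=c(y,2y)$ and $c_\Delta(y)=c_\Delta(y,2y)$. By Lemma \ref{cosine},
\begin{equation}\label{d}
d_\Delta(y):=\beta_\Delta(y)-\beta_\Delta(2y)=\arsinh\frac{z\,c_\Delta(y)}{(1+z)\sqrt{1+z^2}} ,
\end{equation}
and $d_\Delta(y)\to d(y):=\arsinh\big(c(y)/\sqrt8\big)$. Likewise $\gamma(y):=\lim_{\Delta\downarrow0}(\beta_\Delta(y)-\theta_\Delta)$ exists. It satisfies $\sinh|\gamma(y)|\le|y-1|/(2\sqrt y)$, that is, $|\gamma(y)|\le\frac12|\log y|$.
\end{Notation}

\section{Obtaining path measures as limits of comb measures}\label{limits}

We first show that the single number $\theta_\Delta$ decides convergence.

\begin{theorem}\label{arc}
Suppose $X$ is a nondeterministic stationary Gaussian process with continuous covariance $R$, and $s>0$. There are continuous covariances $R^\theta$, $\theta\in[-\infty,\infty]$, all equal to $R$ on $[-s,s]$, with the following properties.
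\begin{itemize}
\item[1.] If $\theta_\Delta\to\theta$ along a sequence $\Delta\downarrow0$, then $R_\Delta\to R^\theta$ locally uniformly along that sequence.
\item[2.] If $\theta\ne\theta'$, then $R^\theta$ and $R^{\theta'}$ differ somewhere in $(s,s+\delta)$ for every $\delta>0$.
\end{itemize}
Consequently, for any $t_0<T$, the comb measures converge along a sequence $\Delta\downarrow 0$ iff $\theta_\Delta$ converges in $[-\infty,\infty]$ along it.
\end{theorem}

\begin{proof}
Let $\mathcal{E}$ be the set of real continuous covariances equal to $R$ on $[-s,s]$. A discrete extension is bounded by $R(0)$ and satisfies
$$
|r_j-r_k|^2\le2R(0)\big(R(0)-R((j-k)\Delta)\big)\qquad\text{for }|j-k|<n.
$$
By the Arzel\`a--Ascoli Theorem, any sequence of discrete extensions with $\Delta\downarrow0$ has a subsequence converging locally uniformly to some $\widetilde R\in\mathcal{E}$. Along it, $\frac\Delta2F_g(z)$ tends to the Laplace transform $\int_0^\infty\widetilde R(t)e^{-yt}dt$. Conversely, sampling any $\widetilde R\in\mathcal{E}$ gives discrete extensions.

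Fix $y>0$. By (\ref{schur}), the values $\frac\Delta2F_g(z)$ fill an interval. The previous paragraph shows that its endpoints converge to the infimum and supremum of the Laplace transforms over $\mathcal{E}$. In particular its midpoint $m_\Delta(y)$ has a limit $m(y)$. By (\ref{cd}) and Lemma \ref{cosine}, its half-length is
$$
\rho_\Delta(y)=\frac{\Delta z^n}{\varphi_n^*(z)^2-\varphi_n(z)^2}\longrightarrow\rho(y):=\frac{e^{-sy}}{2y\|\ell_y\|^2_{\mathcal{H}_s}} .
$$
For constant $g\in[-1,1]$, equation (\ref{schur}) rearranges to
$$
\tfrac\Delta2F_g(z)=m_\Delta(y)-\rho_\Delta(y)\tanh\big(\beta_\Delta(y)-\artanh g\big).
$$
Take $g=\tanh(\theta_\Delta-\theta)$ and pass to a subsequential limit. We obtain $R^\theta\in\mathcal{E}$ with
\begin{equation}\label{laplace}
\int_0^\infty R^\theta(t)e^{-yt}\,dt=m(y)-\rho(y)\tanh(\theta+\gamma(y)),\qquad y>0 .
\end{equation}
Taking $g=0$ instead, and using the uniqueness of Laplace transforms, proves 1.

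For $\theta\ne\theta'$ and $y\ge1$, the bound on $\gamma$ shows that $|\tanh(\theta+\gamma(y))-\tanh(\theta'+\gamma(y))|$ is at least a positive constant times $1/y$. By Lemma \ref{bounded}, the two transforms in (\ref{laplace}) therefore differ by at least $e^{-sy-o(y)}$. If the covariances agreed on $[0,s+\delta)$, the difference would be $O(e^{-(s+\delta)y})$. This proves 2.
\end{proof}

Next we let the window vary.

\begin{theorem}\label{measure}
For $X$ as in Theorem \ref{arc}, there is a measurable function $\theta:(0,\infty)\to\mathbb{R}$ such that $\theta_\Delta(\cdot)\to\theta(\cdot)$ in Lebesgue measure on bounded intervals. Thus every sequence $\Delta\downarrow0$ has a subsequence along which, for almost every $s$, the comb measures converge to the Gaussian law with covariance $R^{\theta(s)}$.
\end{theorem}

\begin{proof}
By (\ref{cd}), $K_{n+1}(z,z)/K_n(z,z)=1+(1-z^2)\sinh^2\beta_\Delta(y)$. Since $K_1=1/R(0)$ and $K_n(z,z)\le\|\ell_y\|^2_{\mathcal{H}_\infty}$, the logarithms of these ratios sum over $n\ge1$ to at most $D(y)$. Each $n$ corresponds to an interval of windows of length $\Delta$. Hence, for $\zeta>0$,
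\begin{equation}\label{weak}
\begin{aligned}
\limsup_{\Delta\downarrow0}\Leb\{s:|\beta_\Delta(y)|>\zeta\}
&\le\lim_{\Delta\downarrow0}\frac{\Delta D(y)}{\log(1+(1-z^2)\zeta^2)}=\frac{D(y)}{2y\zeta^2}.
\end{aligned}
\end{equation}
For fixed $y$, the difference $\beta_\Delta(y)-\theta_\Delta$ converges at every $s$. The right side of (\ref{weak}) tends to $0$ as $y\to\infty$. It follows that $\theta_\Delta$ is Cauchy in measure on bounded intervals. The last assertion follows from Theorem \ref{arc}.
\end{proof}

\section{Application: processes close to Ornstein--Uhlenbeck}\label{ou}

From now on $X$ has spectral density
\begin{equation}\label{w}
f(\lambda)=\frac{w(\lambda)}{\pi(1+\lambda^2)},\qquad w\text{ even},\quad 0<w_-\le w\le w_+<\infty .
\end{equation}
We begin by moving the quantities above into $L^2(\mathbb{R})$, whose inner product and norm are henceforth $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. Put $\widehat g(\lambda)=\int g(u)e^{iu\lambda}du$, let $W$ be the Fourier multiplier by $w$, and let $H=W-I$. The functions $e_t(u)=\sqrt2\,e^{-(u-t)}\chi_{(t,\infty)}(u)$ satisfy $\ip{We_t}{e_{t'}}=R(t-t')$, so we identify $X_t$ with $e_t$. Then $\mathcal{H}_s$ becomes $V=L^2(0,s)\oplus\mathbb{R}e_s$.

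Let $\Pi$ be the orthogonal projection onto $V$ and let $A=\Pi W|_V$. Integration against $e_t$ shows that $\ell_y=\ip{k_y}{\cdot}$ and $\ell_y^\#=\ip{k_y^\#}{\cdot}$ on $V$, where
\begin{equation}\label{k}
k_y=\frac{y+1}{\sqrt2}e^{-yu}\chi_{(0,s)}+e^{-ys}e_s,\qquad
k_y^\#=e_s-\frac{y-1}{\sqrt2}e^{-y(s-u)}\chi_{(0,s)} .
\end{equation}
In the inner product $\ip{W\cdot}{\cdot}$, the representing vectors are $A^{-1}k_y$ and $A^{-1}k_y^\#$. Hence
\begin{equation}\label{cA}
c(y)=\frac{\ip{A^{-1}k_y}{k^\#_{2y}}}{\ip{A^{-1}k_y}{k_y}^{1/2}\ip{A^{-1}k^\#_{2y}}{k^\#_{2y}}^{1/2}} .
\end{equation}
The same formula gives $c_\Delta(y)$ after compressing $W$, and projecting the two vectors, to $\mathcal{H}_s^\Delta$.

\begin{lemma}\label{estimates}
Let
$$
\omega(y)^2=\int(w(\lambda)-1)^2\frac{y}{y^2+\lambda^2}\,d\lambda .
$$
There are $C<\infty$ and $\kappa\in(0,1)$, depending only on $w_\pm$, such that for $y\ge\max(1,1/s)$:
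\begin{itemize}
\item[1.] $|c(y)|\le C(e^{-sy}+\omega(y))$.
\item[2.] $|c_\Delta(y)-c(y)|\le C(y\Delta)^\kappa$ whenever $y\Delta\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
In this range $\|k_y\|$ and $\|k_{2y}^\#\|$ are comparable to $\sqrt y$, with absolute constants.

\textit{(Proof of 1.)} The numerator of (\ref{cA}) equals $\ip{k_y}{k^\#_{2y}}-\ip{Hk_y}{A^{-1}k^\#_{2y}}$. By (\ref{k}), the first term is $O(ye^{-sy})$. Also, $k_y$ is within $O(\sqrt y\,e^{-sy})$ of the function with Fourier transform $(y+1)/(\sqrt2(y-i\lambda))$. Thus $\|Hk_y\|\le C\sqrt y\,(\omega(y)+e^{-sy})$, and 1 follows.

\textit{(Proof of 2.)} Multiplying $w$ by a constant changes no cosine, so we may assume $|w-1|\le q<1$. Put
$$
\|g\|_*^2=\frac1{2\pi}\int(1+|\lambda|/y)^{1/2}|\widehat g(\lambda)|^2\,d\lambda .
$$
Multiplication by the indicator of an interval is bounded on the Sobolev space of order $1/4$, uniformly in the interval \cite{strichartz}. By dilation the same bound holds for $\|\cdot\|_*$. Since $\|e_s\|_*\le C$, the operator $\Pi$ is bounded for $\|\cdot\|_*$ by an absolute constant, and so is $H$. Furthermore, $\|k_y\|_*$ and $\|k^\#_{2y}\|_*$ are at most $C\sqrt y$.

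We claim that
\begin{equation}\label{approx}
\operatorname{dist}(g,\mathcal{H}_s^\Delta)\le C(y\Delta)^{1/4}\|g\|_*\qquad\text{for }g\in V .
\end{equation}
The space $\mathcal{H}_s^\Delta$ consists of the functions on $(0,\infty)$ which are multiples of $e^{-u}$ on each cell $(j\Delta,(j+1)\Delta)$, $j\le n-2$, and on $((n-1)\Delta,\infty)$. Replacing $g$ by its mean on each cell has squared error at most
$$
\Delta^{1/2}\iint\frac{|g(u)-g(u')|^2}{|u-u'|^{3/2}}\,du\,du'\le C(y\Delta)^{1/2}\|g\|_*^2 .
$$
Replacing these constants by multiples of $e^{-u}$ adds an error $C\Delta\|g\|$. On the last piece we use the multiple of $e^{-u}$ which equals $g$ beyond $s$. The error there is at most $\Delta^{1/4}\|g\|_{L^4}+C\Delta^{1/2}\|g\|$, and $\|g\|_{L^4}\le Cy^{1/4}\|g\|_*$ by Sobolev's inequality. This proves (\ref{approx}).

For $k=k_y$ or $k^\#_{2y}$ we have $A^{-1}k=\sum_{j\ge0}(-\Pi H)^jk$. Therefore
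$$
\operatorname{dist}(A^{-1}k,\mathcal{H}_s^\Delta)\le C\sqrt y\sum_{j\ge0}\min\big(q^j,C^j(y\Delta)^{1/4}\big)\le C'\sqrt y\,(y\Delta)^\kappa ,
$$
where $\kappa\in(0,1/4)$ is chosen so that $q^{1-4\kappa}C^{4\kappa}<1$. The discrete representing vector is the projection of $A^{-1}k$ onto $\mathcal{H}_s^\Delta$ in the equivalent inner product $\ip{W\cdot}{\cdot}$. Its relative error is thus $O((y\Delta)^\kappa)$, and so is the change in the cosine.
\end{proof}

The next lemma confines any failure of convergence to frequencies comparable to $1/\Delta$. It will matter that its constants do not depend on $s$.

\begin{lemma}\label{reduction}
Suppose the series $\theta_*=\sum_{j\ge0}d(2^j)$ converges at the window $s$. Fix $\eta\in(0,1)$ and let $y_\Delta$ be the power of $2$ with $\eta/2<y_\Delta\Delta\le\eta$. Then
$$
\limsup_{\Delta\downarrow0}|\theta_\Delta-\theta_*-\beta_\Delta(y_\Delta)|\le C\eta^\kappa ,
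$$
where $C$ and $\kappa$ depend only on $w_\pm$.
\end{lemma}

\begin{proof}
We have $\theta_\Delta-\beta_\Delta(y_\Delta)=\sum_{1\le 2^j<y_\Delta}d_\Delta(2^j)$. The finitely many terms with $2^j<1/s$ converge to $d(2^j)$. For the others, (\ref{d}) and Lemma \ref{estimates} give $|d_\Delta(2^j)-d(2^j)|\le C(2^j\Delta)^\kappa$. Summing the geometric series completes the proof.
\end{proof}

We now give a formula for $\beta_\Delta(y_\Delta)$. Let $a=e^{-\Delta}$ and
$$
p_j=\frac{e_{j\Delta}-ae_{(j+1)\Delta}}{\sqrt{1-a^2}},\qquad
p^\#=\frac{e_{n\Delta}-ae_{(n-1)\Delta}}{\sqrt{1-a^2}}=\sqrt{1-a^2}\,e_{n\Delta}-ap_{n-1}.
$$
The vector $p_j$ is the normalized restriction of $e^{-u}$ to $(j\Delta,(j+1)\Delta)$. Thus $p_0,\dots,p_{n-1},e_{n\Delta}$ is an orthonormal basis of the span of $e_0,\dots,e_{n\Delta}$, which we identify with the polynomials of degree at most $n$. Let $\Pi_\Delta$ be the orthogonal projection onto this span, and let $A_\Delta$ be the compression of $W$ to it.

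The functionals $\ip{p_0}{\cdot}$ and $\ip{p^\#}{\cdot}$ are $\sqrt{1-a^2}$ times the coefficients of $z^0$ and $z^n$. Hence $A_\Delta^{-1}p_0$ and $A_\Delta^{-1}p^\#$ are the same positive multiple of $\varphi_n^*$ and $\varphi_n$, respectively. Evaluation at $z$ is a multiple of $\ip{\cdot}{v}$ for the vector $v$ below, so
\begin{equation}\label{direct}
\tanh\beta_\Delta(y)=\frac{\ip{A_\Delta^{-1}p^\#}{v}}{\ip{A_\Delta^{-1}p_0}{v}},\qquad
v=\sum_{j<n}z^jp_j+\frac{z^n\sqrt{1-a^2}}{1-az}\,e_{n\Delta}.
\end{equation}

\begin{Observation}\label{cells}
Fix $s$ and $\eta$, take $y=y_\Delta$, and let $\Delta\downarrow0$.
\begin{itemize}
\item[1.] The norm of $v$ is bounded and its last term tends to $0$. Also $\|p^\#+p_{n-1}\|\to0$, $\ip{p_0}{v}=1$, and $\ip{p^\#}{v}\to0$.
\item[2.] Let $S_\Delta(x)=|\widehat p_0(x/\Delta)|^2/\Delta$. By Plancherel's Theorem, $S_\Delta$ converges in $L^1$ to $S(x)=4\sin^2(x/2)/x^2$. Since the $p_j$ are orthonormal translates, $\sum_kS_\Delta(x+2\pi k)=1$, and the same holds for $S$.
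\end{itemize}
\end{Observation}

\begin{theorem}\label{positive}
Suppose $X$ has the spectral density (\ref{w}) and $w(\lambda)\to w_\infty$ as $|\lambda|\to\infty$. Then the path measure exists at almost every window. If in addition $w-w_\infty\in L^p(\mathbb{R})$ for some $p<\infty$, it exists at every window.
\end{theorem}

\begin{proof}
We may assume $w_\infty=1$. By Observation \ref{cells},
$$
\|Hp_j\|^2=\frac1{2\pi}\int(w(x/\Delta)-1)^2S_\Delta(x)\,dx\to0 .
$$
So $A_\Delta^{-1}p_0-p_0$ and $A_\Delta^{-1}p^\#-p^\#$ tend to $0$, and (\ref{direct}) gives $\beta_\Delta(y_\Delta)\to0$ for each $\eta$. By Lemma \ref{reduction} and Theorem \ref{arc}, the path measure exists whenever $\sum_jd(2^j)$ converges.

On $\mathcal{H}_\infty$ the functional $\ell_y$ is integration against $(y+1)e^{-yu}/\sqrt2$, so $D(y)=O(\log y)$. Apply (\ref{weak}) at $y$ and $2y$ with $\zeta=y^{-1/4}$. Fatou's Lemma gives, for $y\ge2$,
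$$
\Leb\{s:|d(y)|>2y^{-1/4}\}\le Cy^{-1/2}\log y .
$$
By the Borel--Cantelli Lemma, $\sum_j|d(2^j)|<\infty$ for almost every $s$.

If $w-1\in L^p$, we may take $p\ge2$ because $w$ is bounded. H\"older's inequality gives $\omega(y)=O(y^{-1/p})$. The series then converges for every $s$ by Lemma \ref{estimates}.
\end{proof}

\section{A process with no path measure}\label{example}

In this section $w=1+\varepsilon h$, where $0<\varepsilon\le1/10$ and $h$ is even with $|h|\le1$. The constants of Lemmas \ref{estimates} and \ref{reduction} are then absolute. The function $h$ will be a sum of the chirps
$$
h_{m,M}(\lambda)=\cos\Big(\frac{\lambda^2}{2M}\Big)\,\chi_{[M/m,\,mM]}(|\lambda|),\qquad m\ge2 .
$$
We first prove that widely separated chirps leave the series in Lemma \ref{reduction} convergent at every window. We then expand the remaining term $\beta_\Delta(y_\Delta)$ in $\varepsilon$ and deduce the main result. Two standard facts about oscillatory integrals will be used (see Chapter VIII of \cite{stein}).

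\begin{Observation}\label{osc}
\leavevmode
\begin{itemize}
\item[1.] Suppose $\alpha\in C_c^\infty$ and $\psi$ is smooth with $\psi'>0$ on the support of $\alpha$. Integration by parts gives $\int\alpha e^{i(M\psi-ux)}dx=O(1/(M+|u|))$ for $u\le0$. So, on the line or on the circle, the part of $\alpha e^{iM\psi}$ carried by the exponentials $e^{iux}$ with $u\le0$ tends to $0$ in $L^2$ as $M\to\infty$. If $\psi'<0$, the same holds for $u\ge0$.
\item[2.] If $\alpha\in L^1$, then $\int\alpha(x)e^{i(bx^2+b'x)}dx\to0$ as $|b|+|b'|\to\infty$, uniformly for $\alpha$ in compact subsets of $L^1$. This follows from the van der Corput and Riemann--Lebesgue lemmas.
\end{itemize}
\end{Observation}

\begin{lemma}\label{construction}
For each $\varepsilon\in(0,1/10]$ there are $M_m\to\infty$ such that the chirps $h_{m,M_m}$ have disjoint supports and, for $h=\sum_{m\ge2}h_{m,M_m}$, the series $\sum_j|c(2^j)|$ converges at every window $s>0$.
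\end{lemma}

\begin{proof}
Fix $m$. We claim that there is $L_m\ge2^m$ with the following property. If $M\ge L_m$, and $h$ is any even function with $|h|\le1$ which equals $h_{m,M}$ for $M/L_m\le|\lambda|\le L_mM$, then
\begin{equation}\label{small}
|c(y)|\le2^{-m}\quad\text{for all }s\in[1/m,m]\text{ and }y/M\in[2^{-m},2^m].
\end{equation}

Suppose not. Then there is a sequence of counterexamples, with $L_m$ replaced by numbers tending to infinity, along which $M\to\infty$, $s\to s_0>0$, and $y/M$ has a positive limit. Represent $g\in L^2$ by $M^{1/2}\widehat g(Mx)$, and put $\psi(x)=x|x|/2$. Call a sequence of vectors \emph{admissible} if it has the form
$$
\sum_{l}\alpha_l(x)e^{iMl\psi(x)}+o(1)\quad\text{in }L^2,
$$
where $l$ runs over finitely many integers and the $\alpha_l\in L^2$ are fixed. By (\ref{k}), $k_y/\sqrt y$ is admissible, with only the term $l=0$. Also, $k^\#_{2y}/\sqrt y$ has the form $\alpha(x)e^{iMsx}+o(1)$ with $\alpha$ fixed. By part 2 of Observation \ref{osc}, applied on each half-line, it is asymptotically orthogonal to every admissible sequence.

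The operator $H$ preserves admissibility, since up to $o(1)$ it multiplies an admissible sequence by $\frac\varepsilon2(e^{iM\psi}+e^{-iM\psi})\chi_{[1/m,m]}(|x|)$.

So does $\Pi$. Its rank-one part contributes $o(1)$, because the modulus of the function representing $e_s$ tends weakly to $0$. Its other part projects onto the exponentials $e^{iux}$ with $0<u<Ms$. On the term $l=0$ this projection converges strongly. On a term with $l\ne0$ it acts, up to $o(1)$, as multiplication by the indicator of $\{x:0<l|x|<s_0\}$. To see this, approximate $\alpha_l$ by smooth functions with compact support avoiding $0$ and $\pm s_0/l$. Then apply part 1 of Observation \ref{osc} to the phases $l\psi$ and $l\psi-sx$.

Thus every term of $A^{-1}k_y/\sqrt y=\sum_j(-\Pi H)^jk_y/\sqrt y$ is admissible. The series converges uniformly, so (\ref{cA}) gives $c(y)\to0$. This contradiction proves the claim.

Choose $M_m\ge L_m$ so that the intervals $[M_m/L_m,L_mM_m]$ are disjoint, and fix $s>0$. The interval $I_m=[2^{-m}M_m,2^mM_m]$ contains at most $2m+1$ powers of $2$. By (\ref{small}), the powers of $2$ in $\bigcup_mI_m$ make a finite contribution to $\sum_j|c(2^j)|$. For the others we use Lemma \ref{estimates} together with
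$$
\omega(y)\le\sum_m\big(2m\min(y/M_m,M_m/y)\big)^{1/2}.
$$
The sum of the $m$th term over the powers of $2$ outside $I_m$ is $O((m2^{-m})^{1/2})$, which is summable in $m$.
\end{proof}

\begin{lemma}\label{expansion}
Let $h$ be as in Lemma \ref{construction}, and fix $s>0$ and $\eta\in(0,1)$. Let $M=M_m$, and let $N=N_m$ be integers such that $N/M$ has a finite positive limit. Put $\Delta=s/N$, $z=e^{-\Delta y_\Delta}$, and $\Lambda=2\pi N^2/(Ms^2)$. For $0<x<2\pi$ write $x_k=x+2\pi k$, and define
\begin{equation}\label{Q}
g(x)=\frac12\sum_{k\in\mathbb{Z}}S(x_k)\exp\Big(\frac{i\Lambda x_k|x_k|}{4\pi}\Big),\qquad
Q=\frac1{2\pi}\int_0^{2\pi}\frac{g(x)^2e^{-iNx}}{1-ze^{ix}}\,dx .
\end{equation}
Then, with an absolute constant $C$,
$$
\limsup_{m\to\infty}|\beta_\Delta(y_\Delta)+\varepsilon^2Q|\le C\varepsilon^3\log(2/\eta).
$$
\end{lemma}

\begin{proof}
Here $n=N+1$. Let $B$ be the Fourier multiplier by $h$. Keeping $h$ fixed, replace $w$ by $1+\tau h$ and regard $\beta_\Delta(y_\Delta)$ as a function of $\tau\in[0,1/10]$. We bound its third derivative and then find its Taylor polynomial of degree two.

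By telescoping,
$$
\beta_\Delta(y_\Delta)=\beta_\Delta(\infty)+\sum_{j\ge0}d_\Delta(2^jy_\Delta).
$$
Each $c_\Delta(y)$ has the form (\ref{cA}), with unit vectors independent of $\tau$ and an operator $I+\tau B'$, where $B'$ is symmetric and $\|B'\|\le1$. Its first three derivatives in $\tau$ are therefore bounded by an absolute constant. The same is true of
$$
\tanh\beta_\Delta(\infty)=\frac{\ip{A_\Delta^{-1}p^\#}{p_0}}{\ip{A_\Delta^{-1}p_0}{p_0}},
$$
and this ratio is at most $1/2$ in absolute value because $\ip{p^\#}{p_0}=0$. By (\ref{d}),
\begin{equation}\label{third}
\big|\partial_\tau^3\beta_\Delta(y_\Delta)\big|\le C\Big(1+\sum_{j\ge0}e^{-2^j\eta/2}\Big)\le C'\log(2/\eta).
\end{equation}

Next, $\ip{Bp_j}{p_k}=G_{k-j}$, where $G_j=G_{-j}$ are the Fourier coefficients of
$$
G(x)=\sum_kh(x_k/\Delta)S_\Delta(x_k).
$$
Since $M\Delta$ has a finite positive limit, $h(x/\Delta)=\cos(\Lambda x^2/4\pi)$ on any given compact subset of $\mathbb{R}\setminus\{0\}$ once $m$ is large. By Observation \ref{cells}, $G-g-\overline g$ is bounded and tends to $0$ in $L^1(0,2\pi)$, hence in $L^2$.

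The series defining $g$ converges uniformly, and $\Lambda\to\infty$. Each of its phases is quadratic with positive derivative on $(0,2\pi)$. Approximating the amplitudes by smooth functions of compact support, we obtain from Observation \ref{osc} that
\begin{equation}\label{G}
\sup_j|G_j|\to0,\qquad G^+:=\sum_{j\ge0}G_je^{ijx}=g+o(1)\quad\text{in }L^2(0,2\pi).
\end{equation}

Now expand (\ref{direct}) in $\tau$, using Observation \ref{cells}. The denominator has constant term $1$ and bounded coefficients. The constant term of the numerator is $o(1)$. Its linear coefficient is $\sum_{k=0}^Nz^kG_{N-k}+o(1)=o(1)$. Its quadratic coefficient is
$$
\ip{\Pi_\Delta Bp^\#}{Bv}=-\sum_{k=0}^Nz^k\sum_{j=0}^NG_{N-j}G_{j-k}+o(1).
$$
Here the basis vector $e_{n\Delta}$ contributes $o(1)$, since $|\ip{Bp_N}{e_{n\Delta}}|\le\frac1{2\pi}\int|\widehat p_0||\widehat e_0|\,d\lambda\to0$.

The terms with $j<k$ total at most $\sup_j|G_j|^2\sum_kkz^k=o(1)$. For each $k$, the sum over $j\ge k$ is the Fourier coefficient of $(G^+)^2$ of index $N-k$. By (\ref{G}), the quadratic coefficient is therefore $-Q+o(1)$. So the Taylor polynomial of degree two of $\beta_\Delta(y_\Delta)$ is $-Q\tau^2+o(1)$. Setting $\tau=\varepsilon$ and using (\ref{third}) completes the proof.
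\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For every $\varepsilon>0$ there is a stationary Gaussian process $X$ with continuous paths and a spectral density $f$ satisfying
$$
\frac{1-\varepsilon}{\pi(1+\lambda^2)}\le f(\lambda)\le\frac{1+\varepsilon}{\pi(1+\lambda^2)}\qquad\text{for all }\lambda
$$
whose path measure exists at no window. More precisely, for every $s>0$ and all $t_0<T$, the comb measures with steps $\Delta=s/N$, $N\to\infty$, have at least two distinct limit points on $[t_0-s,T)$.
\end{theorem}

\begin{proof}
It suffices to treat $\varepsilon$ below a small absolute constant. Take $h$ from Lemma \ref{construction}. The paths have a continuous version because $X$ is Gaussian and $\mathbb{E}(X_t-X_0)^2\le2(1+\varepsilon)|t|$.

Fix $s>0$ and put $\eta=\varepsilon^{3/\kappa}$. Since $|d|\le|c|$, the series $\theta_*$ converges. By Lemmas \ref{reduction} and \ref{expansion},
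\begin{equation}\label{final}
\limsup_{m\to\infty}|\theta_{s/N}-\theta_*+\varepsilon^2Q|\le C\varepsilon^3\log(1/\varepsilon)
\end{equation}
for every sequence $N=N_m$ as in Lemma \ref{expansion}, with $C$ absolute.

To evaluate $Q$, expand $g^2$ as a double series over pairs of indices. If both are nonnegative or both are negative, the phase has quadratic coefficient $\pm\Lambda/2\pi$. Such a term contributes $o(1)$ by Observation \ref{osc}. If the indices are $k\ge0$ and $-l\le-1$, the phase is
$$
\frac{\Lambda}{4\pi}\big((x+2\pi k)^2-(x-2\pi l)^2\big)=\Lambda(k+l)\big(x+\pi(k-l)\big).
$$
Such a term contributes $o(1)$ whenever $|\Lambda(k+l)-N|\to\infty$. We make two choices of $N$.

First take $N=2\lceil Ms^2/2\pi\rceil$. Then $\Lambda/N\to2$. Every term contributes $o(1)$, so $Q\to0$.

Next take $N=\lceil Ms^2/2\pi\rceil$, and write $Ms^2/2\pi=N-\delta$ with $0\le\delta<1$. Then $\Lambda=N^2/(N-\delta)=N+\delta+O(1/N)$. Only the two terms with $k=0$ and $l=1$ survive, and
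$$
Q=\frac{(-1)^N}{4\pi}\int_0^{2\pi}S(x)S(x-2\pi)\frac{e^{i\delta(x-\pi)}}{1-ze^{ix}}\,dx+o(1).
$$
The product $S(x)S(x-2\pi)$ vanishes quadratically at $0$ and $2\pi$, and $|1-ze^{ix}|\ge2\sqrt z\sin(x/2)$. So as $z\uparrow1$, the integral converges to its value at $z=1$, uniformly in $\delta$. At $z=1$,
$$
\operatorname{Re}\frac{e^{i\delta(x-\pi)}}{1-e^{ix}}=\frac{\cos\big((\delta-\frac12)(x-\pi)\big)}{2\sin(x/2)}\ge\frac12 .
$$
Put $c_0=\frac1{8\pi}\int_0^{2\pi}S(x)S(x-2\pi)\,dx>0$. Since $z\ge e^{-\eta}$, we have $\liminf|Q|\ge c_0/2$ when $\varepsilon$ is below an absolute constant.

Decrease that constant so that the right side of (\ref{final}) is at most $c_0\varepsilon^2/8$. None of these restrictions involves $s$. Along the first sequence we then have $\limsup|\theta_{s/N}-\theta_*|\le c_0\varepsilon^2/8$. Along the second we have $\liminf|\theta_{s/N}-\theta_*|\ge3c_0\varepsilon^2/8$. Hence $\theta_{s/N}$ has two distinct limit points, and Theorem \ref{arc} completes the proof.
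\end{proof}

By Theorem \ref{positive}, the constant $\varepsilon$ in Theorem \ref{main} cannot be replaced by any function $\varepsilon(\lambda)\le1/2$ tending to $0$ at infinity. We end this section with the consequence for TE.

\begin{corollary}
Let $X$ be the process of Theorem \ref{main}, $s>0$, and $t_0<T$. There are no measures $\mathbb{P}_X^{(s)}[X_{t_0}^T\mid X_{t_0-s}^{t_0}](\omega)$ which, for almost every $\omega$, are the limits in finite-dimensional distributions of the chains started from the history of $X(\omega)$. Thus the pathwise TE and the EPT into $X$, defined through these limits, are undefined for every source $Y$ and all window lengths $s,r>0$. This is so even when every discrete time TE from $Y$ to $X$ is zero.
\end{corollary}

\begin{proof}
Suppose such limits exist. The sampled history converges to the true one by continuity of the paths. By bounded convergence, the joint laws of history and continuation then converge, contradicting Theorem \ref{main}. Both the pathwise TE and the EPT are defined by a derivative with respect to this measure. For the last assertion, take $Y$ independent of $X$.
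\end{proof}

For an independent source, the hypotheses on the discrete time kernels in Theorem 2 of \cite{ce} (absolute continuity, integrability, and the almost sure bound on the divergences) all hold trivially. They therefore do not imply the existence of the path measure, even as a limit.

\section{Conclusion}

The path measure underlying continuous time TE can fail to exist at all windows for a Gaussian process whose spectral density is uniformly as close as we like, in ratio, to that of a Markov process. Theorem \ref{measure} suggests a repair in the Gaussian case: take the limit in measure with respect to the window. This defines a law for almost every $s$ under no hypothesis beyond continuity and (\ref{krein}).

The bad steps in Theorem \ref{main} depend on the window, which leads to the following question.

\begin{Question}
For every nondeterministic stationary Gaussian process with continuous covariance, do the comb measures with steps $2^{-j}$ converge at almost every window?
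\end{Question}

Our positive results concern only the joint law of the history and continuation of a Gaussian destination. They do not treat the second path measure of \cite{ce}, which also conditions on the source.

\begin{Question}
Does convergence in measure with respect to $(s,r)$ hold for $\mathbb{P}^{(s,r)}_{X\mid X,Y}$ when $X$ and $Y$ are jointly stationary and Gaussian? Is there an analogue of Theorem \ref{measure} for processes which are not Gaussian?
\end{Question}

\end{document}
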